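# Maximum Entropy Learning on Sparse Networks with a Shared Seed: The Best Equilibrium Guarantee Is the LP Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

*Maximum entropy* (MaxEnt) multi-agent reinforcement learning is meant to keep cooperative agents out of poor equilibria. Its guarantees, however, stop at a *quantal response equilibrium* (QRE), which can itself be poor. We determine how good all QREs can be made by a parametrization of actions whose size does not grow with the team.

We consider rewards that are sums of local terms from a class $\Gamma$, on networks of bounded degree in which two terms share at most one agent. A parametrization may use a shared random seed and local labels, but it does not see the reward tables. We prove that the best fraction of the optimum that can be guaranteed at every QRE, for every degree bound and up to an arbitrarily small loss per agent, is exactly the integrality ratio of the basic linear program (LP) for $\Gamma$. Sequential soft policy iteration with exact updates attains this fraction from any initial policy, in a number of sweeps independent of the number of agents. The matching impossibility result needs no complexity assumption.

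Consequently, for every finite rational class $\Gamma$, either all QREs can be made nearly optimal or exact maximization over $\Gamma$ is NP-hard. Near-optimality extends to Markov games whose one-step action values stay in a class of ratio one. The construction is an existence result, and its constants are not practical.

## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) often improves a joint policy one agent at a time. This avoids a search over joint actions and gives monotonic improvement [1], but it can stop at an equilibrium far below the optimum. Liu et al. [2] address this problem with an entropy bonus. Their *heterogeneous-agent soft policy iteration* (HASPI) replaces best responses by Boltzmann responses, and its fixed points are QREs [3]. In their matrix game, a suitable temperature leads the agents away from a poor equilibrium.

This leaves open when MaxEnt learning can be *guaranteed* to find a good joint policy. There are two difficulties. First, agents that randomize independently can have poor QREs however their actions are parametrized (Section 3.3). Second, a guarantee for large teams must avoid enumerating joint actions, and must therefore depend on the structure of the reward.

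A shared random seed offers a way past the first difficulty. Each agent chooses a latent action, and a fixed decoder turns it and the seed into a physical action. We call this an *interface*. It changes neither the team reward nor the learning rule, and execution needs no communication. The question becomes what the best interface of bounded size can guarantee.

In this paper, we answer that question for networks of bounded degree whose terms overlap in at most one agent. The answer is the integrality ratio $\rho(\Gamma)$ of the basic LP. One finite interface, at one positive temperature, makes every QRE earn at least $\rho(\Gamma)\,\mathrm{OPT}-\varepsilon n$ for every number $n$ of agents. No larger ratio is possible for all degree bounds. Combined with the classification of Thapper and Živný [4], this identifies the finite rational reward classes whose poor equilibria can be removed at scale.

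The main step is a *protocol simulation proposition*. It turns any bounded-round Lipschitz procedure that observes only marginal rewards into an interface whose equilibria are nearly as good as the procedure's rounded output. Rare test episodes make the latent actions record the procedure's computation. The obstacle is that the frequent episodes, which use the result, create a much stronger incentive to falsify it. We overcome this with a slowly varying path of policies. The recorded result has almost no direct influence on the reward, yet at equilibrium the path must perform almost as well as that result.

## 2 Related Work

Convergence results for cooperative and potential games usually concern Nash equilibria or QREs [1, 2, 5]. Guarantees on their quality require more. Known sufficient conditions include smoothness of the game [6, 7], sufficiently strong entropy regularization [8], and concavity in continuous actions, where sequential Boltzmann updates are coordinate ascent variational inference [9]. For pure coordination, a lazy logit dynamic becomes nearly efficient in bounded time on amenable graphs of bounded degree [10]. Other methods reach global optimality by letting policies condition on earlier agents' actions [11, 12]. Our result allows expanders, treats every class of local rewards, and has a matching converse. Shared seeds appear as correlation devices in decentralized control [13]. Utility design [14] improves equilibria by changing the agents' payoffs, which an interface cannot do.

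We use several ideas from constraint satisfaction. The finite classes solved exactly by the basic LP are characterized in [15], and all others are NP-hard [4]. This LP also governs constant-time approximation on instances of bounded degree [16], and our rounding lemma adapts the universal-instance argument of [15, 17]. Our converse uses graph covers, as in lower bounds for anonymous networks [18] and the analysis of LP decoding [19].

Signalling through rewards is familiar from multiplayer bandits [20]. Rapidly decreasing weights are used in [21] to encode circuits in stationary points. Our path argument resembles the time-shift identities for exponentially weighted functionals in the calculus of variations [22]. The new ingredient is the simulation proposition. It transfers the guarantee of an algorithm to all equilibria of the unchanged team reward, and thereby yields the exact characterization.

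## 3 Preliminaries

### 3.1 Cooperative Games on Networks

Fix a finite action set $\mathcal A$, a default action $o\in\mathcal A$, and an integer $k\ge2$. We write $\mathcal P(\mathcal A)$ for the distributions on $\mathcal A$ and $\mathrm{TV}$ for total variation distance. A *table* is a map $\phi:\mathcal A^j\to[0,1]$ with $1\le j\le k$. Let $\Gamma$ be a finite or infinite set of tables, not all zero.

A *$\Gamma$-game* has $n$ agents and the common reward
$$r(a)=\sum_c\phi_c(a^c).$$
Each *term* $c$ applies a table $\phi_c\in\Gamma$ to an ordered tuple of distinct agents. Let $\mathrm{OPT}=\max_a r(a)$. We work with a single state until Section 5.2.

For distributions $p^1,\dots,p^j$, let $\phi^+(p^1,\dots,p^j)$ be the largest expectation of $\phi$ over couplings of these marginals. This function is concave and 1-Lipschitz in each argument for TV. The *basic LP* and its *integrality ratio* are given by
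$$F(p)=\sum_c\phi_c^+(p^c),\qquad \mathrm{LP}=\max_{p\in\mathcal P(\mathcal A)^n}F(p),\qquad \rho(\Gamma)=\inf\frac{\mathrm{OPT}}{\mathrm{LP}}.$$
The infimum is over all $\Gamma$-games with $\mathrm{LP}>0$. Always $\mathrm{OPT}\le\mathrm{LP}$.

A game is *simple* if two different terms share at most one agent. This includes coordination graphs with one table per edge and any number of individual rewards. A game has *degree at most $\Delta$* if each agent lies in at most $\Delta$ terms.

In such a game, color the terms with $(k\Delta)^2$ colors so that no term meets two distinct terms of the same color. Here a term also meets itself. A greedy coloring has this property and does not use the tables. The *label* of an agent is the set of pairs (color of $c$, its position in $c$) over the terms containing it. The number of possible labels is independent of $n$.

A *$(\Gamma,\Delta)$-network* is a simple $\Gamma$-game of degree at most $\Delta$, together with any such coloring. We say *network* when all tables are allowed.

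### 3.2 Interfaces and Soft Policy Iteration

**Definition 1.** An *interface* consists of a finite set $\mathcal X$ of latent actions, a random seed $\omega$, and a measurable decoder $D(\ell,x,\omega)\in\mathcal P(\mathcal A)$. Agent $i$ chooses $x^i\in\mathcal X$ independently of the seed. It then draws its physical action privately from $D(\ell_i,x^i,\omega)$, where $\ell_i$ is its label.

Let $R(x)$ be the resulting expected team reward. For a product policy $\pi$ on $\mathcal X^n$, write $R(\pi)=\mathbb E_\pi R$. The MaxEnt objective at temperature $\alpha$ is
$$J(\pi)=R(\pi)+\alpha\sum_i\mathcal H(\pi^i),$$
where $\mathcal H$ is Shannon entropy.

A *sweep* of HASPI visits the agents in any order. It replaces each policy by
$$\bar\pi^i(x)\propto\exp\bigl(\mathbb E\,R(x,x^{-i})/\alpha\bigr),$$
where the expectation uses the other agents' current policies. A QRE is a fixed point of a sweep, and one exists by Brouwer's theorem. At $\alpha=0$ we read QRE as Nash equilibrium. Applying the Gibbs variational identity to each update gives
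$$J(\bar\pi)-J(\pi)=\alpha\sum_i\mathrm{KL}(\pi^i\,\|\,\bar\pi^i).\tag{1}$$

### 3.3 Limitations of Existing Guarantees

The joint soft policy decomposition proposition of [2] asserts that one sweep maximizes the joint soft objective. The matrix game in that paper contradicts this assertion. Its diagonal rewards are $5,10,20$, all other rewards are $-20$, and both agents start from $(0.6,0.2,0.2)$.

At $\alpha=1$, the first agent's action values are $(-5,-14,-12)$, so it puts probability above $0.998$ on the first action. The objective after the sweep is then at most $5.04+2\log3<8$, while the maximum is at least $20$. Monotonic improvement remains valid by (1), but it does not bound the distance to the optimum.

Changing the temperature or reparametrizing privately does not repair this.

**Proposition 1 (Necessity of the Seed).** *Let $\mathcal A=\{0,1\}$. There are two supermodular two-agent tables with the following property. For every decoder that ignores the seed and every $\alpha>0$, one of the two games has a QRE with reward at most $\mathrm{OPT}-1/24$.*

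The proof is in Appendix A. Disjoint copies give a loss proportional to $n$.

## 4 Method

The construction has three parts. Section 4.1 solves and rounds the LP using only marginal rewards. Section 4.2 turns this procedure into an interface. Section 4.3 states the resulting guarantee and its converse. The first two parts treat $\Delta$ as fixed.

### 4.1 Solving the LP from Marginal Rewards

For independent mixed actions $p$, define agent $i$'s marginal reward vector by
$$M^i(p)(b)=r(b,p^{-i})-r(o,p^{-i}),\qquad b\in\mathcal A.$$
It lies in $\mathcal Z=[-\Delta,\Delta]^{\mathcal A}$.

**Definition 2.** A *protocol* with $T$ rounds consists of Lipschitz maps $P_t^\ell:\mathcal Z^{t-1}\to\mathcal P(\mathcal A)$, one for each label $\ell$ and each $1\le t\le T+1$. Its run on a network is
$$p_t^i=P_t^{\ell_i}(z_1^i,\dots,z_{t-1}^i),\qquad z_t^i=M^i(p_t).$$
Its *output* is $p_\star=p_{T+1}$.

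**Lemma 1 (Local LP Protocol).** *For every $\varepsilon>0$, there is a protocol whose output satisfies $F(p_\star)\ge\mathrm{LP}-\varepsilon n$ on every network.*

The proof is in Appendix B. Agents signal by varying their action probabilities, and use these signals to run gradient ascent.

A *rounding scheme of order $m$* is a random map $g:\mathcal A^m\to\mathcal P(\mathcal A)$ shared by all agents. To round $p^i$, agent $i$ privately draws $m$ independent samples from $p^i$, applies $g$, and privately draws an action from the result. Let $G_c(p)$ be the expected value of term $c$ after rounding, and let $G=\sum_cG_c$.

**Lemma 2 (Optimal Rounding).** *For every $m$, there is a rounding scheme of order $m$ such that, for every term with table in $\Gamma$ and every $p$,*
$$G_c(p)\ge\rho(\Gamma)\,\phi_c^+(p^c)-k\sqrt{|\mathcal A|/m}.$$

The proof is in Appendix C.

### 4.2 Turning a Protocol into an Interface

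The learners do not follow the protocol. They only make Boltzmann responses to the team reward. The next proposition shows that this suffices.

**Proposition 2 (Protocol Simulation).** *Fix a protocol, a rounding scheme and $\varepsilon>0$. There are an interface and constants $\alpha,\kappa>0$, with $\alpha\log|\mathcal X|\le\varepsilon$, such that on every network, every sweep $\pi\mapsto\bar\pi$ satisfies*
$$J(\bar\pi)-J(\pi)\le\kappa n\quad\Longrightarrow\quad R(\bar\pi)\ge G(p_\star)-\varepsilon n.$$

We describe the construction here and prove the proposition in Appendix D. Start with the compact latent space
$$\mathcal Y=\mathcal Z^T\times\mathcal P(\mathcal A)^{\mathbb N},\qquad y=(\theta_1,\dots,\theta_T;\,u_1,u_2,\dots).$$
The coordinate $\theta_t$ is intended to record the observation in round $t$. For a small $\eta\in(0,1/2)$, set
$$w_t=\eta^{3t}\ \ (1\le t\le T),\qquad w_0=1-\sum_{t=1}^Tw_t,\qquad \delta=\eta^{3T+4},\qquad \beta=\eta^{6T+7}.$$
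Let $\lambda=1/(\Delta|\mathcal A|^2)$, let $e_b$ be the point mass at $b$, and define
$$h(\theta)=\mathrm{Unif}(\mathcal A)+\lambda\sum_b\theta(b)(e_b-e_o)\in\mathcal P(\mathcal A).$$

The seed contains three independent objects: a mode $t\in\{0,\dots,T\}$ drawn with probability $w_t$, the rounding map $g$, and an index $L\ge0$ with $\Pr(L=l)=\beta(1-\beta)^l$. An agent with label $\ell$ decodes as follows.

- **Test modes, $t\ge1$.** Play the mixed action $(1-\eta)P_t^\ell(\theta_1,\dots,\theta_{t-1})+\eta\,h(\theta_t)$.
- **Main mode, $t=0$.** Round the point $q_L$ of the path
$$q_0=P_{T+1}^\ell(\theta_1,\dots,\theta_T),\qquad q_l=(1-\delta)q_{l-1}+\delta u_l.$$

Finally, define
$$\psi(y)=\frac{\lambda\eta}{2}\sum_{t=1}^Tw_t\|\theta_t\|_2^2.$$
Choose a fine finite net $\mathcal Y_0\subset\mathcal Y$, and let $\mathcal X$ contain
$$N(y)=\bigl\lceil e^{(\max\psi-\psi(y))/\alpha}\bigr\rceil\tag{2}$$
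copies of each $y\in\mathcal Y_0$. Through these multiplicities, ordinary Shannon entropy acts as the penalty $\psi$.

The scales satisfy $\delta^2\ll\beta\ll\delta$. Since $\beta\ll\delta$, the main mode barely depends on $q_0$, so it cannot distort the records. Since $\delta^2\ll\beta$, the gain from all agents delaying their paths is close to the sum of their unilateral gains. At equilibrium, this forces the path to perform nearly as well as $q_0$.

### 4.3 The Optimal Equilibrium Guarantee

**Theorem 1 (The Equilibrium Guarantee Equals the LP Ratio).** *Let $\Gamma$ be any set of tables of arity at most $k$, not all zero, and let $\rho=\rho(\Gamma)$.*

***(1) Attainment.*** *For every $\Delta$ and $\varepsilon>0$, there are an interface, constants $\alpha,\kappa>0$ with $\alpha\log|\mathcal X|\le\varepsilon$, and an integer $K$ with the following property. On every $(\Gamma,\Delta)$-network, the bound*
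$$R(\pi)\ \ge\ \rho\,\mathrm{LP}-\varepsilon n\ \ge\ \rho\,\mathrm{OPT}-\varepsilon n$$
*holds for*

- *(a) the result of any sweep that raises $J$ by at most $\kappa n$;*
- *(b) every QRE;*
- *(c) every HASPI iterate after at least $K$ sweeps, for any initial policy and any update orders.*

***(2) Optimality.*** *For every $\rho'>\rho$, there are $\Delta$, $\varepsilon>0$ and arbitrarily large $(\Gamma,\Delta)$-networks on which every interface, at every temperature $\alpha\ge0$, has a QRE with*
$$R(\pi)\le\rho'\,\mathrm{OPT}-\varepsilon n.$$
*For $\alpha>0$, the same bound holds for all HASPI iterates from the uniform policy under a suitable fixed order.*

*Proof sketch.* Lemmas 1 and 2 give a protocol whose rounded output nearly earns $\rho\,\mathrm{LP}$. Proposition 2 transfers this value to any sweep with small gain. Such a sweep occurs within a bounded number of steps because $J=O(n)$. For the converse, we take a cover of a game with a nearly worst integrality ratio. The cover realizes the LP value by a joint action, but it inherits every QRE of the original game. Appendix E gives the full proof.

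In part (1), the interface, temperature and number of sweeps do not depend on $n$ or on the network. They depend on $\Gamma$ only through the rounding scheme. Item (a) is a valid substitute for the joint decomposition assertion: each sweep either makes progress proportional to $n$ or ends at a policy with a global guarantee.

## 5 Consequences

### 5.1 A Dichotomy for Reward Classes

**Corollary 1 (Dichotomy).** *For a finite set $\Gamma$ of rational tables, not all zero, the following are equivalent.*

1. *For every $\Delta$ and $\varepsilon>0$, some interface and positive temperature make every QRE of every $(\Gamma,\Delta)$-network earn at least $\mathrm{OPT}-\varepsilon n$.*
2. *$\rho(\Gamma)=1$.*
3. *There is a random commutative operation $\odot$ on $\mathcal A$ such that, applied coordinatewise,*
$$\mathbb E\,\phi(a\odot b)\ge\tfrac12\bigl(\phi(a)+\phi(b)\bigr)\quad\text{for all }\phi\in\Gamma\text{ and all }a,b.$$

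*If these conditions fail, exact maximization of nonnegatively weighted sums of tables from $\Gamma$, on unrestricted instances, is NP-hard.*

The proof is in Appendix F. Condition 3 is a finite linear feasibility problem. It holds for rewards that are supermodular on any lattice, distributive or not. It also holds when the costs $1-\phi$ are bisubmodular or tree-submodular [15].

### 5.2 Markov Games

Fix the terms and coloring of a network of degree at most $\Delta$, with $E$ terms and no isolated agent. Consider a Markov game with finite state set $\mathcal S$, discount factor $\gamma<1$, and
$$r(s,a)=\frac1E\sum_cr_c(s,a^c),\qquad P(\cdot\mid s,a)=\frac1E\sum_cP_c(\cdot\mid s,a^c).$$
Here $r_c\in[0,1]$ and each $P_c$ is a transition kernel. Put $H=1/(1-\gamma)$.

Agents observe the state, and a fresh seed is drawn at every step. An iteration of HASPI evaluates the soft value function exactly and then performs one sweep at each state.

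**Corollary 2 (Near-Optimality in Markov Games).** *Let $\rho(\Gamma)=1$ and $\varepsilon\in(0,1]$. There are an interface, $\alpha_0>0$ and $K$, depending only on $\Gamma,\Delta,\gamma,\varepsilon$, such that the following holds. Suppose that*
$$\frac1{2H}\Bigl(r_c(s,\cdot)+\gamma\sum_{s'}P_c(s'\mid s,\cdot)V(s')\Bigr)\in\Gamma$$
*for all $c$, all $s$ and all $V\in[0,2H]^{\mathcal S}$. At temperature $\alpha_0/E$, every QRE and every HASPI iterate after at least $K$ iterations has unregularized value within $\varepsilon$ of the centralized optimum at every state.*

The proof is in Appendix F. As an example, order $\mathcal A$ linearly and let $\Gamma$ contain all supermodular tables. The assumption then holds if each $r_c(s,\cdot)$ is supermodular and each $P_c$ depends on only one agent's action.

## 6 Conclusion

On simple networks of bounded degree, the best guarantee that a finite, locally labelled interface can give for all MaxEnt equilibria is the integrality ratio of the basic LP. HASPI attains it in a number of sweeps independent of the team size.

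The result has three limits. The interface is very large, and we give no explicit bound on its size. The updates use exact expectations. The converse concerns the worst QRE under the worst valid coloring, and that QRE need not be stable. Small explicit interfaces, and the corresponding characterization for stable equilibria, are natural next questions.

# Appendix

## A Proof of Necessity of the Seed

Let $\phi_1(a)=(2-a^1-a^2)/4$. Let $\phi_2$ equal $1/2$ at $(0,0)$, $1$ at $(1,1)$, and $0$ elsewhere. Both tables are supermodular.

Let $b^i(x)$ be the probability that agent $i$ decodes $x$ to action 1. If action 1 has expected advantage $d$, the Boltzmann response plays it with probability
$$B^i(d)=\frac{\sum_xb^i(x)e^{d\,b^i(x)/\alpha}}{\sum_xe^{d\,b^i(x)/\alpha}}.$$
This function is continuous. It is nondecreasing because its derivative is a variance divided by $\alpha$.

Under $\phi_1$, the QRE loses $(B^1(-1/4)+B^2(-1/4))/4$. If this loss is below $1/24$, then $B^i(-1/4)<1/6$ for both agents.

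Under $\phi_2$, if the teammate plays 1 with probability $z\le1/6$, the advantage is $(3z-1)/2\le-1/4$. The responses therefore map $[0,1/6]^2$ into itself. Brouwer's theorem gives a QRE there. Its reward is at most $1/2+1/36$, while $\mathrm{OPT}=1$. ∎

## B Proof of the Local LP Protocol

**Step 1: a gradient method.** Let $\xi^1,\dots,\xi^n$ be independent, with a fixed smooth density compactly supported in the relative interior of $\mathcal P(\mathcal A)$. For $\sigma\in(0,1)$, define
$$F_\sigma(p)=\mathbb E\,F\bigl((1-\sigma)p+\sigma\xi\bigr).$$
This function is concave, and $|F_\sigma-F|\le k\Delta\sigma n$.

Differentiating the density shows that each smoothed term has bounded derivatives of order at most two. These derivatives depend continuously on the table, since $\|\phi^+-\tilde\phi^+\|_\infty\le\|\phi-\tilde\phi\|_\infty$. By the degree bound, $\nabla F_\sigma$ is $\Lambda$-Lipschitz in Euclidean norm for some $\Lambda$ independent of the network.

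Run projected gradient ascent with step $1/\Lambda$ from the uniform profile, and call its iterates $p_{(j)}$. After $j$ steps, the error is at most $\Lambda/(2j)$ times the squared initial distance to a maximizer [23, Chapter 10]. That squared distance is at most $n$. We can therefore fix $\sigma$ and $j_0$, independently of the network, so that
$$F(p_{(j_0)})\ge\mathrm{LP}-\varepsilon n/2.\tag{3}$$

**Step 2: what a gradient step needs.** For a nonempty set $S$ of agents, put
$$r_S(a^S)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,r(a^U,o^{-U}).$$
Möbius inversion gives $r=r(o,\dots,o)+\sum_Sr_S$. The component $r_S$ vanishes unless $S$ lies in a term. If $|S|\ge2$, simplicity makes that term unique, so $r_S$ is also the corresponding component of its table.

Call two agents of a term $c$ *linked* if both lie in some $S\subseteq c$ with $r_S\not\equiv0$. Call the connected components of this relation within $c$ its *blocks*. For a block $B$, let
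$$r^B=\sum_{S\subseteq B,\ |S|\ge2}r_S.$$

Constants and single-agent functions have the same expectation under every coupling. Functions on disjoint blocks can be maximized by independent couplings. Hence
$$F(p)=r(o,\dots,o)+\sum_i\langle r_{\{i\}},p^i\rangle+\sum_B(r^B)^+(p^B).$$
Thus $p^i_{(j+1)}$ is determined by $r_{\{i\}}$, its own previous iterate, the functions $r^B$ for blocks containing $i$, and the previous iterates of those blocks' members.

**Step 3: reading the rewards.** An agent's *record* consists of its label, encoded as a binary vector, and its observations so far.

Phase 0 has one round for each color $\chi$ and each $a\in\mathcal A^k$. An agent whose label contains $(\chi,j)$ plays $a_j$, and all other agents play $o$.

Let $i$ belong to a term $c$ of color $\chi$. By the coloring condition, every agent outside $c$ that shares a term with $i$ plays $o$. Agent $i$ therefore observes
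$$r(b,a^{c\setminus i},o^{-c})-r(o,a^{c\setminus i},o^{-c})\qquad\text{for every }b.\tag{4}$$
Each $r_S$ with $i\in S\subseteq c$ is a signed sum of these numbers. The record thus determines these components and the positions of the agents linked to $i$.

**Step 4: sending records.** Each later phase has one round for each color $\chi$, position $j$, tuple $a$, and coordinate of the record at the end of the preceding phase. Agents play as in phase 0, with one exception. An agent holding $(\chi,j)$ rescales that coordinate of its record affinely to $\nu\in[0,1]$. It plays $a_j$ with probability $\nu$ and $o$ otherwise. These playing rules are Lipschitz.

Another agent $i$ in the same term observes an affine function of $\nu$, whose endpoints it knows from (4). If the two agents are linked, the endpoints differ for some $a$. Otherwise every $r_S$ containing both, being a signed sum of such differences, would vanish. So $i$'s record determines $\nu$.

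Each phase therefore reveals the preceding records of all linked agents. Every block has diameter less than $k$. By Step 2 and induction, the record after phase $kj$ determines $p^i_{(j)}$, by a rule that is the same on all networks. We stop after phase $kj_0$.

**Step 5: a Lipschitz output rule.** Recovering $\nu$ may require division by an arbitrarily small number, so continuity needs an argument.

Consider all pairs (final record of $i$, $p^i_{(j_0)}$), over all networks and agents. Both entries depend only on a neighborhood of bounded radius. There are finitely many labelled shapes of such neighborhoods. For each shape, both entries are continuous functions of finitely many table entries in $[0,1]$. The set of pairs is therefore compact.

By Step 4, this set is the graph of a function. A function with compact graph is continuous on its compact domain. Approximate it uniformly by a polynomial map and project onto $\mathcal P(\mathcal A)$. This gives a Lipschitz output rule on the whole cube of records. We can make its TV error at most $\varepsilon/(2\Delta)$ on every record that occurs.

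Since $F$ is $\Delta$-Lipschitz in each agent's distribution, (3) proves the lemma. ∎

## C Proof of Optimal Rounding

A *pattern* $I$ has finitely many variables and terms with tables in $\Gamma$. Its terms have nonnegative weights $v_c$ summing to one, and a variable may occur more than once in a term. Define
$$\mathrm{LP}(I)=\max_p\sum_cv_c\phi_c^+(p^c),\qquad \mathrm{MF}(I)=\max_p\sum_cv_c\,\mathbb E_{\otimes p^c}\phi_c.$$
In the second expression, all positions of a term are sampled independently, even if they carry the same variable. If no term repeats a variable, $\mathrm{MF}(I)$ is the ordinary optimum.

**Lemma C.1 (Simple Realization).** *For every pattern $I$ and $\zeta>0$, there is a simple $\Gamma$-game with $E\ge1$ terms such that*
$$\mathrm{OPT}/E\le\mathrm{MF}(I)+\zeta,\qquad \mathrm{LP}/E\ge\mathrm{LP}(I)-\zeta.$$

*Proof.* Make $N$ copies of each variable. Draw $\lceil N^{3/2}\rceil$ terms independently. For each, choose $c$ with probability $v_c$ and an independent uniform copy for every position.

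For a fixed joint action, each sampled term has mean at most $\mathrm{MF}(I)$, as seen by taking the empirical distributions on the copies. There are $e^{O(N)}$ joint actions. Hoeffding's inequality and a union bound show that, with probability tending to one, all average rewards are at most $\mathrm{MF}(I)+o(1)$.

Give each copy the distribution of its variable in an optimal LP solution. The resulting average LP value tends in probability to $\mathrm{LP}(I)$.

A given term repeats an agent with probability $O(1/N)$. It shares two agents with some other term with probability $O(N^{3/2}/N^2)$. Delete all such terms. By Markov's inequality, this removes a vanishing fraction with probability tending to one. Both estimates survive, and the remaining game is simple. ∎

Letting $\zeta\to0$ gives
$$\mathrm{MF}(I)\ge\rho(\Gamma)\,\mathrm{LP}(I)\qquad\text{for every pattern }I.\tag{5}$$

*Proof of Lemma 2.* Let $\mathcal V$ be the set of multisets of $m$ actions, and let $\mathcal G=\mathcal P(\mathcal A)^{\mathcal V}$. A *test* consists of a table $\phi\in\Gamma$ of arity $j$ and rows $a_1,\dots,a_m\in\mathcal A^j$. Its columns give multisets $V_1,\dots,V_j$. Its score at $g\in\mathcal G$ is
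$$\mathbb E_{g(V_1)\otimes\cdots\otimes g(V_j)}\phi-\frac{\rho(\Gamma)}m\sum_{l=1}^m\phi(a_l).$$

A finitely supported distribution over tests defines a pattern on $\mathcal V$. Assigning each multiset its empirical distribution shows that the pattern's LP value is at least the expected row average. By (5), some $g$ has nonnegative expected score.

For any finite set of tests, the minimax theorem now gives a distribution over $\mathcal G$ under which every test has nonnegative expected score. These are closed conditions on the compact set of distributions over $\mathcal G$. Hence one distribution satisfies all tests. We use it as the rounding scheme.

Fix a term and a coupling attaining $\phi^+(p)$. Draw $m$ independent rows from this coupling, independently of the agents' private samples. The empirical distribution of $m$ independent samples has expected TV distance at most $\frac12\sqrt{|\mathcal A|/m}$ from its source. We can thus turn each column into the corresponding agent's sampled multiset by changing an expected fraction at most $\sqrt{|\mathcal A|/m}$ of its entries.

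The modified rows have expected average value at least $\phi^+(p)-k\sqrt{|\mathcal A|/m}$. Apply the test inequality to them and use $\rho(\Gamma)\le1$. ∎

## D Proof of Protocol Simulation

Here $C$ denotes constants that depend on $\mathcal A,k,\Delta$, the protocol and the rounding order $m$. They do not depend on $\eta$ or on the network.

### D.1 Two Estimates for Rounding

The function $G_c$ is the integral of a $[0,1]$-valued function against $\bigotimes_{i\in c}(p^i)^{\otimes m}$. Changing $p^i$ by at most $d$ in TV changes its factor by at most $md$. It therefore changes $G_c$ by at most $md$. Similarly, a mixed second difference in two agents, each moved by at most $d$, has absolute value at most $2m^2d^2$.

A joint change minus the sum of the unilateral changes telescopes into one mixed difference for each pair of agents in a term. There are at most $\Delta n$ terms. Hence, if $\mathrm{TV}(p^i,\tilde p^i)\le d$ for all $i$,
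$$\Bigl|G(\tilde p)-G(p)-\sum_i\bigl[G(\tilde p^i,p^{-i})-G(p)\bigr]\Bigr|\le\Delta k^2m^2d^2n.\tag{6}$$

### D.2 Approximate Equilibria on the Compact Space

Let $\mu$ be a finitely supported product distribution on $\mathcal Y^n$. Write $f^i(y)=R(y,\mu^{-i})$, and define
$$\mathrm{reg}_i=\sup_{y\in\mathcal Y}(f^i-\psi)(y)-\mathbb E_{\mu^i}(f^i-\psi).$$
Any modification of agent $i$'s latent action, even one depending on that action, raises $\mathbb E(f^i-\psi)$ by at most $\mathrm{reg}_i$.

**Lemma D.1.** *If $\sum_i\mathrm{reg}_i\le\beta\eta n$, then $R(\mu)\ge G(p_\star)-C\eta n$.*

*Proof.* **Step 1: the records match the test rewards.** Let $\bar p_t^i$ be agent $i$'s mixed action in mode $t\ge1$, averaged over $\mu^i$. Put $\bar z_t^i=M^i(\bar p_t)\in\mathcal Z$. In this mode, the agents' actions are independent. Mode $t$ and the penalty together depend on $\theta_t^i$ only through
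$$\lambda\eta w_t\Bigl(\langle\theta_t^i,\bar z_t^i\rangle-\tfrac12\|\theta_t^i\|_2^2\Bigr).$$
Replacing $\theta_t^i$ by $\bar z_t^i$ raises this expression by $\frac12\lambda\eta w_t\|\theta_t^i-\bar z_t^i\|_2^2$.

Earlier test modes are unaffected. Later test modes lose at most $\Delta\sum_{t'>t}w_{t'}\le2\Delta\eta^3w_t$. In the main mode, $q_l^i$ changes by at most $(1-\delta)^l$ in TV. The loss there is at most
$$\Delta m\sum_{l\ge0}\beta(1-\delta)^l=\Delta m\,\frac\beta\delta=\Delta m\,\eta^{3T+3}\le\Delta m\,\eta^3w_t.$$

Average over $\mu^i$, sum over $i$, and use $\beta\eta\le\eta^3w_t$. This gives $\sum_i\mathbb E\|\theta_t^i-\bar z_t^i\|_2^2\le C\eta^2n$. By Cauchy–Schwarz,
$$\sum_i\mathbb E\|\theta_t^i-\bar z_t^i\|_2\le C\eta n.\tag{7}$$

**Step 2: the records match the protocol.** Let $(p_t,z_t)$ be the true run, and put $d_t=\sum_i\mathbb E\|\theta_t^i-z_t^i\|_2$. The playing rules are Lipschitz, so
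$$\sum_i\|\bar p_t^i-p_t^i\|_2\le C\Bigl(\eta n+\sum_{t'<t}d_{t'}\Bigr).$$
The degree bound gives
$$\sum_i\|\bar z_t^i-z_t^i\|_2\le C\sum_i\|\bar p_t^i-p_t^i\|_2.$$
Together with (7), these imply $d_t\le C(\eta n+\sum_{t'<t}d_{t'})$. Since $T$ is fixed, induction yields $d_t\le C\eta n$ for all $t$. The output rule is Lipschitz, and $G$ is $\Delta m$-Lipschitz in each agent's distribution. Therefore
$$\mathbb E_\mu G(q_0)\ge G(p_\star)-C\eta n.\tag{8}$$

**Step 3: the path performs nearly as well as its start.** The reward in the main mode is
$$W(y)=\sum_{l\ge0}\beta(1-\beta)^lG(q_l).$$
Define the *delay* of a latent action by
$$\mathsf S(\theta;u_1,u_2,\dots)=(\theta;q_0,u_1,u_2,\dots).$$
It leaves the penalty and all test modes unchanged, and replaces the path by $q_0,q_0,q_1,q_2,\dots$. If every agent delays, then exactly
$$W(\mathsf Sy)-W(y)=\beta\bigl(G(q_0)-W(y)\bigr).$$

Consecutive points of a path are at most $\delta$ apart in TV. Applying (6) at each index gives
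$$\sum_i\bigl[W(\mathsf Sy^i,y^{-i})-W(y)\bigr]\ge\beta\bigl(G(q_0)-W(y)\bigr)-C\delta^2n.$$
The expectation of the left side is at most $\sum_i\mathrm{reg}_i/w_0\le2\beta\eta n$. Since $\delta^2/\beta=\eta$, we obtain
$$\mathbb E_\mu W\ge\mathbb E_\mu G(q_0)-C\eta n.$$

Rewards lie in $[0,\Delta n]$, so $R(\mu)\ge w_0\mathbb E_\mu W\ge\mathbb E_\mu W-2\Delta\eta^3n$. Combining this with (8) proves the lemma. ∎

### D.3 The Finite Interface

Choose a finite set $\mathcal Y_0\subset\mathcal Y$ such that, for every network, agent and policy of the others,
$$\max_{\mathcal Y_0}(f^i-\psi)\ge\sup_{\mathcal Y}(f^i-\psi)-\beta\eta/3.$$
This is possible because $\mathcal Y$ is compact and these functions are equicontinuous. Indeed, an agent affects at most $\Delta$ terms, there are finitely many labels, and the dependence on late path coordinates is bounded by the geometric tail of $L$.

Next choose $\alpha>0$ with $\alpha\log(2|\mathcal Y_0|)\le\beta\eta/3$, and define $\mathcal X$ by (2). Then
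$$0\le\alpha\log N(y)-\bigl(\max\psi-\psi(y)\bigr)\le\alpha\log2,$$
and
$$\alpha\log|\mathcal X|\le\max\psi+\beta\eta/3\le C\eta.$$

A Boltzmann response to $f$ induces the distribution proportional to $N(y)e^{f(y)/\alpha}$ on $\mathcal Y_0$. By the Gibbs variational identity, its expectation of $f+\alpha\log N$ is within $\alpha\log|\mathcal Y_0|$ of the maximum. Its regret for $f-\psi$ over all of $\mathcal Y$ is therefore at most $2\beta\eta/3$.

Now consider a sweep $\pi\mapsto\bar\pi$ with gain at most $\kappa n$, and put $\tau_j=\mathrm{TV}(\pi^j,\bar\pi^j)$. By (1), Pinsker's inequality and Cauchy–Schwarz,
$$\sum_j\tau_j\le n\sqrt{\kappa/(2\alpha)}.$$
Updates after agent $i$ change its payoff function, up to an additive constant, by at most the sum of $\tau_j$ over agents sharing a term with it. Each agent has at most $k\Delta$ such neighbors. At the end of the sweep, therefore,
$$\sum_i\mathrm{reg}_i\le\tfrac23\beta\eta n+2k\Delta n\sqrt{\kappa/(2\alpha)}.$$

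Take $\kappa=2\alpha\bigl(\beta\eta/(6k\Delta)\bigr)^2$. Lemma D.1 then applies to the distribution induced by $\bar\pi$. Choosing $\eta$ with $C\eta\le\varepsilon$ proves Proposition 2. ∎

## E Proof of Theorem 1

### E.1 Attainment

Put $\varepsilon_0=\varepsilon/4$. Take the protocol of Lemma 1 with accuracy $\varepsilon_0$. Take the scheme of Lemma 2 with $k\Delta\sqrt{|\mathcal A|/m}\le\varepsilon_0$. On every $(\Gamma,\Delta)$-network,
$$G(p_\star)\ge\rho\,\mathrm{LP}-2\varepsilon_0n.$$

Apply Proposition 2 with accuracy $\varepsilon_0$. Every sweep with gain at most $\kappa n$ ends at a policy with
$$R(\bar\pi)\ge\rho\,\mathrm{LP}-3\varepsilon_0n.$$
This proves (a). It also proves (b), because a sweep from a QRE has zero gain.

For (c), note that $0\le J\le(\Delta+\varepsilon_0)n$. One of the first $K=\lceil(\Delta+\varepsilon_0)/\kappa\rceil$ sweeps therefore has gain at most $\kappa n$. Call its result $\bar\pi$. By monotonicity, that iterate and every later iterate $\pi$ satisfy
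$$R(\pi)\ge J(\pi)-\varepsilon_0n\ge J(\bar\pi)-\varepsilon_0n\ge\rho\,\mathrm{LP}-\varepsilon n.$$

### E.2 Optimality

**Step 1: a base network.** Some $\Gamma$-game has $\mathrm{OPT}<\rho'\,\mathrm{LP}$. Applying Lemma C.1 to it gives a simple game with the same strict inequality. Write $n_0,\mathrm{OPT}_0,\mathrm{LP}_0$ for the parameters of this game, and let $\Delta$ be its maximum degree. Fix a valid coloring and put
$$\varepsilon=(\rho'\,\mathrm{LP}_0-\mathrm{OPT}_0)/n_0>0.$$

**Step 2: a cover realizing the LP value.** The LP constraints on marginals and couplings are rational, so there is a rational optimal solution. Let $N$ be any common denominator of its entries.

Replace each agent $i$ by $N$ copies, and assign actions to the copies with empirical distribution $p^i$. For each term $c$, partition the copies of its agents into $N$ tuples whose assigned actions have the optimal coupling as their empirical distribution. This is possible because the marginals agree. Give each tuple the table and color of $c$.

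The cover is simple, has degree at most $\Delta$, and satisfies $\mathrm{OPT}\ge N\,\mathrm{LP}_0$. Each copy has its original agent's label.

The coloring remains valid. Two terms of one color that meet a common term must lie over the same base term $c$. The lifts of $c$ are disjoint. By simplicity, a lift of any other term contains at most one agent lying over $c$, so it meets at most one lift of $c$.

**Step 3: an inherited equilibrium.** Fix an interface and $\alpha\ge0$, and take a QRE of the base network. Give every copy its original agent's policy.

A term's expected reward depends only on its table and on its agents' labels and policies. Each copy thus faces its original agent's payoff function, up to a constant. The copied policy is a QRE, and with $n=Nn_0$,
$$R(\pi)\le N\,\mathrm{OPT}_0=\rho'N\,\mathrm{LP}_0-\varepsilon n\le\rho'\,\mathrm{OPT}-\varepsilon n.$$

Finally, start HASPI from the uniform policy and update all copies of each base agent consecutively. These copies share no term, so they make identical updates. Every iterate is copied from the base network and obeys the same bound. Since $N$ can be arbitrarily large, the theorem follows. ∎

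## F Proofs of the Consequences

### F.1 Proof of the Dichotomy

Theorem 1 gives the equivalence of conditions 1 and 2. For the rest, we use two published results, stated here for maximization and finite rational $\Gamma$.

- The basic LP is exact on all instances, including those with repeated variables, if and only if condition 3 holds [15, Theorem 5 of the arXiv version].
- If condition 3 fails, exact optimization is NP-hard [4, Theorem 6 of the arXiv version].

It remains to show that $\rho(\Gamma)=1$ implies exactness when variables may repeat. Let $I$ be a pattern with positive weights, and let $p$ attain $\mathrm{MF}(I)$. By (5), $\mathrm{MF}(I)\ge\mathrm{LP}(I)$. Hence $p$ is LP-optimal, and the product coupling is optimal in every term.

Sample each variable once from $p$, independently. In a given term, the resulting law $\mu'$ has the same marginals as the product coupling, and its support lies within that coupling's support. The product coupling is therefore a convex combination of $\mu'$, with positive weight, and another coupling. It follows that $\mu'$ is also optimal. The sampled assignment has expected value $\mathrm{LP}(I)$, so some assignment attains this value. ∎

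### F.2 Proof of Near-Optimality in Markov Games

Put $\zeta=\varepsilon/(3H)$. Apply Theorem 1(1) with accuracy $\zeta/(2Hk)$, obtaining an interface and constants $\alpha,\kappa$. Set $\alpha_0=2H\alpha$.

Since $n\le kE$, the entropy bonus per step lies in $[0,\zeta]$. Every soft value function therefore lies in $[0,2H]^{\mathcal S}$. By assumption, the soft improvement objective at each state is $2H/E$ times the objective $J$ of a $(\Gamma,\Delta)$-network.

Let $V^*$ be the optimal unregularized value, let $V_j$ be the soft value of iterate $j$, and put
$$d_j=\max_s\bigl(V^*(s)-V_j(s)\bigr)\le H.$$
Let $U_j(s)$ be the soft improvement objective after the sweep at state $s$. By (1), $U_j\ge V_j$. Monotonicity of the new policy's Bellman operator then gives $V_{j+1}\ge U_j$.

Put $\kappa'=2H\kappa/\Delta$. Since $E\le\Delta n$, we have $\kappa'\le2H\kappa n/E$. At each state, either $U_j(s)\ge V_j(s)+\kappa'$, or Theorem 1(1a) gives
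$$U_j(s)\ge\max_a\Bigl(r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V_j(s')\Bigr)-\zeta\ge V^*(s)-\gamma d_j-\zeta.$$
Consequently,
$$d_{j+1}\le\max\{d_j-\kappa',\ \gamma d_j+\zeta\}.$$

The sequence $d_j$ is nonincreasing. While $d_j\ge2H\zeta$, it falls by at least $\min(\kappa',\zeta)$ per iteration. Hence $d_j\le2H\zeta$ for all
$$j\ge K=\lceil H/\min(\kappa',\zeta)\rceil.$$
Removing the entropy bonus costs at most $H\zeta$, so the total loss is at most $3H\zeta=\varepsilon$. A QRE is a fixed point of the iteration and satisfies the same bound. ∎
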